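\documentclass[conference]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}

\newenvironment{pf}[1][Proof]{\par\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Interference Focusing by Rounding: \\ A Short Proof for a Simplified Optical Fiber Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of a theorem of Ghozlan and Kramer: in a memoryless two-user fiber model with cross-phase modulation, interference focusing gives both users the pre-log 1 as the powers grow at fixed noise variance. The proof rounds the energy of a Gaussian symbol up to the next level that causes no interference, and then applies the maximum entropy bound. Amplitude and phase are treated together, and no special functions or error probabilities appear. The resulting rates are explicit, and at fixed noise variance their gap to the interference-free capacity vanishes at high power. The proof also applies to any number of users if the cross-phase coefficients of each transmitter have rational ratios.
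\end{abstract}

\section{Introduction}
\label{sec:intro}
On a complex additive white Gaussian noise (AWGN) channel with power $P$ and noise variance $N$, Gaussian symbols achieve the capacity $\log(1+P/N)$ \cite{Shannon1948}. Such symbols are troublesome when several carriers share an optical fiber, because the fluctuating energy of one carrier disturbs the phases of the others. Ghozlan and Kramer \cite{GK2010} observed that, in a memoryless model, the disturbance disappears if the symbols lie on rings whose energies are multiples of a suitable number $p$. They called this \textit{interference focusing} and proved that it lets two users each achieve the pre-log 1.

The proof in \cite{GK2010} collects a pre-log of $1/2$ from the phase and another $1/2$ from the amplitude. The phase part needs a bound on a Bessel function and a logarithmic moment of the Rice distribution. The amplitude part needs a thinned set of rings, a ring detector, two bounds on the Marcum Q-function, and Fano's inequality. The paper \cite{GK2011} invokes the result for a model with dispersion, and the journal version \cite[Thms.~4 and~5]{GK2017} proves it by the same decomposition. We know of no other proof. Later studies of optical interference channels, e.g., \cite{Keykhosravi,Ramachandran}, address receiver design or other models.

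Our observation is that every complex number lies within distance $\sqrt{p}$ of a permitted ring. One may therefore move a Gaussian symbol onto a ring and count the displacement as extra noise. This gives the rate $\log((P-p)/(N+p))$, whose pre-log is 1.

The inequality that converts a mean-squared error into a rate is classical: it is the converse step for the Gaussian rate-distortion function \cite{Shannon1948}, \cite[Sec.~10.3.2]{CoverThomas}. Applying it to a continuous variable that lies close to a discrete channel input is an idea of Ozarow and Wyner \cite{OzarowWyner}, who added a uniform variable to equally spaced levels (see also \cite{Dytso}). Our contribution is to pair this idea with a rounding map suited to the rings of \cite{GK2010}.

\section{Fiber Channel Model}
\label{sec:fiber}
We briefly recall where the model comes from. Let $A_k(z,T)$ be the envelope of carrier $k$, $k=1,\ldots,K$, at position $z$ and retarded time $T$. If loss, dispersion, and four-wave mixing are neglected, the coupled non-linear Schr\"{o}dinger equations are \cite[Ch.~7]{Agrawal}
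\begin{align}
  \frac{\partial A_k}{\partial z}
  = i \gamma_k \Big( |A_k|^2 + 2 \sum_{\ell \ne k} |A_\ell|^2 \Big) A_k
\end{align}
where $i=\sqrt{-1}$ and the $\gamma_k$ are real. The magnitudes do not change with $z$, so each envelope is rotated by an angle that is linear in the launched energies. A carrier's own share of this angle is its self-phase modulation (SPM), and the remainder is cross-phase modulation (XPM). Our results concern this idealization only; its physical limitations are discussed in \cite{GK2010,GK2017}.

\section{Interference Network Model}
\label{sec:model}
The memoryless network of \cite{GK2010} has complex inputs $X_k$ and outputs
\begin{align}
  Y_k = X_k \exp\Big( i \sum_{\ell=1}^K h_{k\ell} |X_\ell|^2 \Big) + Z_k
  \label{eq:channel}
\end{align}
for $k=1,\ldots,K$. The $h_{k\ell}$ are fixed, known, real numbers. The $Z_k$ are independent of the inputs, independent across users and time, and distributed as $\mathcal{CN}(0,N)$, the circularly-symmetric complex Gaussian law with variance $N>0$. The power $\E[|X_k|^2]$, averaged over the $n$ uses of the channel, may not exceed $P^{(k)}$. For independent inputs, the information rate of user $k$ is $R_k=I(X_k;Y_k)$.

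\begin{definition}
\label{def:prelog}
The \textit{pre-log} of user $k$ is
\begin{align}
  r_k = \lim \frac{R_k}{\log(P^{(k)}/N)}
\end{align}
where $N$ is fixed and all the powers tend to infinity, at arbitrary relative speeds.
\end{definition}

The limit is written as $P^{(k)}/N\to\infty$ in \cite{GK2010}, and \cite{GK2011,GK2017} specify that the result is meant for fixed $N$. We treat varying $N$ in Section~\ref{sec:refinements} and the Appendix.

Our main tool is the maximum entropy bound \cite[Ch.~8]{CoverThomas}: a complex random variable $W$ with a density satisfies
\begin{align}
  h(W) \le \log\left( \pi e \, \E[|W|^2] \right)
  \label{eq:maxent}
\end{align}
with equality if $W$ is circularly-symmetric Gaussian. For instance, $Y_k$ has average power at most $P^{(k)}+N$, so any input strings of length $n$ satisfy
\begin{align}
  I(X_k^n;Y_k^n) & \le I(X_1^n,\ldots,X_K^n;Y_k^n) \nonumber \\
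  & = h(Y_k^n) - h(Z_k^n) \nonumber \\
  & \le n \log( 1 + P^{(k)}/N ).
  \label{eq:converse}
\end{align}
No scheme can therefore have $r_k>1$.

\section{Two-User Interference Channel}
\label{sec:two}
Let $K=2$ and set $p_1=2\pi/|h_{21}|$ and $p_2=2\pi/|h_{12}|$. If one of these coefficients is zero, the corresponding $p_k$ may be any positive number. Interference focusing \cite{GK2010} is the requirement
\begin{align}
  |X_k|^2 \in \{ p_k, 2p_k, 3p_k, \ldots \}.
  \label{eq:rings}
\end{align}
The XPM angles are then multiples of $2\pi$ whatever the messages are, and \eqref{eq:channel} becomes
\begin{align}
  Y_k = X_k e^{i h_{kk} |X_k|^2} + Z_k .
  \label{eq:focused}
\end{align}
We prove the theorem of \cite{GK2010} in the following explicit form.

\begin{theorem}
\label{thm:two}
Let $K=2$, $N>0$, and $P^{(k)}>p_k$ for $k=1,2$. There are independent inputs that satisfy \eqref{eq:rings} and the power constraints, and for which
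\begin{align}
  R_k \ge \log \frac{P^{(k)}-p_k}{N+p_k}, \quad k=1,2.
  \label{eq:rate}
\end{align}
In particular, interference focusing achieves the largest possible pre-log pair $(r_1,r_2)=(1,1)$.
\end{theorem}

\subsection{Rounding to the Rings}
\label{sec:rounding}
Consider one user and drop the index $k$. Let $P>p>0$ and draw $G\sim\mathcal{CN}(0,P-p)$ independently of the noise $Z$. We keep the phase of $G$ and round its energy up to a multiple of $p$:
\begin{align}
  S = \sqrt{ p \left\lceil |G|^2/p \right\rceil } \; e^{i \arg G}.
  \label{eq:round}
\end{align}
Since $G\ne0$ almost surely, we have $|S|^2\in\{p,2p,3p,\ldots\}$.

\begin{lemma}
\label{lemma:round}
We have $\E[|S|^2]\le P$, and $Y=S+Z$ satisfies
\begin{align}
  I(S;Y) \ge \log \frac{P-p}{N+p}.
\end{align}
\end{lemma}
\begin{pf}
Rounding gives $0\le|S|^2-|G|^2\le p$, and hence $\E[|S|^2]\le P$. As $S$ and $G$ have the same phase, we also have
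\begin{align}
  |S-G|^2 = (|S|-|G|)^2 \le |S|^2-|G|^2 \le p.
  \label{eq:close}
\end{align}
Thus $D=\E[|S-G|^2]$ is at most $p$. The noise has zero mean and is independent of $S-G$, so $\E[|G-Y|^2]=N+D$. We obtain
\begin{align}
  I(S;Y) & \overset{(a)}{\ge} I(G;Y) = h(G) - h(G-Y \,|\, Y) \nonumber \\
  & \overset{(b)}{\ge} h(G) - h(G-Y) \nonumber \\
  & \overset{(c)}{\ge} \log \frac{P-p}{N+D}
  \label{eq:chain}
\end{align}
where $(a)$ is data processing for the Markov chain $G\to S\to Y$, $(b)$ holds because conditioning cannot increase entropy, and $(c)$ uses \eqref{eq:maxent} and $h(G)=\log(\pi e(P-p))$. Now insert $D\le p$.
\end{pf}

\subsection{Achieving the Pre-Log}
\label{sec:prelog}
\begin{pf}[Proof of Theorem~\ref{thm:two}]
The users independently form $S_k$ by \eqref{eq:round} with $(P,p)=(P^{(k)},p_k)$, and they send
\begin{align}
  X_k = S_k e^{-i h_{kk} |S_k|^2}.
  \label{eq:input}
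\end{align}
This map is invertible and preserves magnitudes. Hence \eqref{eq:rings} and the power constraints hold, \eqref{eq:focused} reads $Y_k=S_k+Z_k$, and $R_k=I(S_k;Y_k)$. Lemma~\ref{lemma:round} gives \eqref{eq:rate}. Dividing by $\log(P^{(k)}/N)$ and comparing with \eqref{eq:converse} gives $r_k=1$.
\end{pf}

\subsection{Refinements}
\label{sec:refinements}
The theorem is now proved. We record four further consequences of the same calculation.

\subsubsection{Gap to Capacity}
The lower bound obtained in \cite{GK2010} falls short of $\log(1+P/N)$ by $\frac{1}{2}\log\log(P/N)+O(1)$. For the input \eqref{eq:round} the gap vanishes. Indeed, $|S|-|G|\le p/(|S|+|G|)\le p/|G|$, and together with \eqref{eq:close} this gives
\begin{align}
  D \le \E\left[ \min\left( p, \, p^2/|G|^2 \right) \right].
  \label{eq:D}
\end{align}
Write $G=\sqrt{P-p}\,G_0$ with $G_0\sim\mathcal{CN}(0,1)$. Bounded convergence shows that $D\to0$ as $P\to\infty$. For fixed $N$, \eqref{eq:converse} and \eqref{eq:chain} therefore give
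\begin{align}
  \lim_{P^{(k)}\to\infty} \left[ \log(1+P^{(k)}/N) - R_k \right] = 0.
  \label{eq:gap}
\end{align}

\subsubsection{Finitely Many Rings}
The constellation of \cite{GK2010} has finitely many equally likely rings. To match this feature, let $J=\lfloor 2P/p\rfloor-1$ and take $G$ uniform on the disk $|G|^2\le Jp$. Then $|S|^2$ is uniform on $\{p,\ldots,Jp\}$ with mean $(J+1)p/2\le P$, and $h(G)=\log(\pi Jp)\ge\log(2\pi(P-p))$. The steps in \eqref{eq:chain} now give \eqref{eq:rate} less $\log(e/2)$, i.e., less at most $0.45$ bits. The pre-log is still 1.

\subsubsection{Channel Knowledge}
Transmitter $k$ needs only $p_k$. The phase of $S_k$ is uniform and independent of $|S_k|$, so the rotation \eqref{eq:input} does not change the input distribution. The codebook can thus be drawn without knowing $h_{kk}$, which is needed only at receiver $k$.

\subsubsection{Varying Noise}
The bound of Lemma~\ref{lemma:round} equals
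\begin{align}
  \log(P/N) + \log(1-p/P) - \log(1+p/N).
  \label{eq:split}
\end{align}
The construction in \cite{GK2010} uses a positive integer that scales as $N\log(P/N)$, which presupposes that this product stays away from zero. If it does and $P/N\to\infty$, then $P\to\infty$ and the last term in \eqref{eq:split} is $O(\log\log(P/N))$. Hence \eqref{eq:rate} gives the pre-log 1 for all such limits as well. The Appendix determines exactly how fast $N$ may decrease.

\section{$K$-User Interference Network}
\label{sec:K}
We used $K=2$ only to find the numbers $p_k$. For general $K$ we need $p_1,\ldots,p_K>0$ such that
\begin{align}
  h_{k\ell} \, p_\ell \in 2\pi\mathbb{Z} \quad \text{for all } k\ne\ell .
  \label{eq:commensurate}
\end{align}
Such a $p_\ell$ exists exactly when the non-zero coefficients $h_{k\ell}$, $k\ne\ell$, of transmitter $\ell$ have rational ratios. This includes the case of rational coefficients outlined in \cite{GK2010}, where one takes $2\pi$ times a common denominator.

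\begin{example}
The three-user network in \cite{GK2010} has $(h_{21},h_{31})=(3/4,5/6)$, $(h_{12},h_{32})=(1/2,1/5)$, and $(h_{13},h_{23})=(3/5,2/3)$. The energy spacings chosen there are $(p_1,p_2,p_3)=(24\pi,20\pi,30\pi)$, and they satisfy \eqref{eq:commensurate}.
\end{example}

\begin{theorem}
\label{thm:K}
Suppose \eqref{eq:commensurate} holds and $P^{(k)}>p_k$ for all $k$. Then interference focusing achieves \eqref{eq:rate} for all $K$ users simultaneously. For fixed $N$ the rates also satisfy \eqref{eq:gap}, and $(r_1,\ldots,r_K)=(1,\ldots,1)$.
\end{theorem}
\begin{pf}
Use the inputs \eqref{eq:input}. By \eqref{eq:commensurate}, every XPM angle is a multiple of $2\pi$, so $Y_k=S_k+Z_k$ for all $k$. Lemma~\ref{lemma:round} and the derivation of \eqref{eq:gap} apply to each user.
\end{pf}

As in \cite{GK2010}, local channel knowledge suffices, because $p_\ell$ depends only on the coefficients from transmitter $\ell$.

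\section{Conclusion}
\label{sec:conclusion}
Rounding a Gaussian symbol to the rings of interference focusing costs at most $p$ in power and at most $p$ in squared error. These two facts and the maximum entropy bound prove the pre-log theorem of Ghozlan and Kramer. At fixed noise variance and high power, the same input approaches the interference-free capacity of every user, for two users with arbitrary coefficients and for $K$ users under \eqref{eq:commensurate}. We have not treated networks that violate \eqref{eq:commensurate}, nor models with dispersion.

\appendix[Interference Focusing at Low Noise]
This appendix is not needed for Theorems~\ref{thm:two} and~\ref{thm:K}. It shows that the input \eqref{eq:round} achieves the pre-log 1 for every way of letting $P/N\to\infty$ for which any input on the rings does.

\begin{theorem}
Fix $p>0$ and consider a sequence of pairs $(P,N)$ with $P>p$ and $P/N\to\infty$. Inputs with $|S|^2\in\{p,2p,\ldots\}$, $\E[|S|^2]\le P$, and $I(S;S+Z)/\log(P/N)\to1$ exist if and only if
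\begin{align}
  \log\left( 1+\frac{1}{PN} \right) = o\left( \log(P/N) \right).
  \label{eq:regime}
\end{align}
If \eqref{eq:regime} holds, the inputs \eqref{eq:round} have these properties.
\end{theorem}
\begin{pf}
Suppose \eqref{eq:regime} holds. Then $P^2=(P/N)(PN)\to\infty$, so we may assume that $Q=P-p\ge p$. The density of $|G|^2$ is at most $1/Q$. Splitting the expectation in \eqref{eq:D} at $|G|^2=p$ and $|G|^2=Q$ gives
\begin{align}
  D \le \frac{p^2}{Q} \left( 2+\ln\frac{Q}{p} \right)
\end{align}
and hence $PD=O(\log P)$. By \eqref{eq:converse} and \eqref{eq:chain}, it suffices to show that $\log(1+D/N)=o(\log(P/N))$. For $N\ge1$ this term is at most $\log(1+p)$. For $N<1$ we use
\begin{align}
  \log\left(1+\frac{D}{N}\right) \le \log\left(1+\frac{1}{PN}\right) + \log(1+PD)
\end{align}
where the last term is $O(\log\log(P/N))$ because $P<P/N$.

Conversely, take any $S$ on the rings with $\E[|S|^2]\le P$, and let $Y=S+Z$. The positive integer $M=|S|^2/p$ has mean at most $P/p$. The geometric law maximizes entropy for a given mean, so $H(M)\le\log(eP/p)$. The real variable
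\begin{align}
  V = |Y|^2-|S|^2 = 2\,\mathrm{Re}(S^*Z)+|Z|^2
\end{align}
has variance at most $2PN+N^2$, which is at most $3PN$ once $N\le P$. The area element in the plane is $\frac{1}{2}\,d(|y|^2)\,d(\arg y)$, and the phase has entropy at most $\log(2\pi)$. We thus have
\begin{align}
  h(Y) & \le \log\pi + h(|Y|^2) \nonumber \\
  & \le \log\pi + H(M) + h(V \,|\, M) \nonumber \\
  & \le \log(\pi eP/p) + \tfrac{1}{2}\log(6\pi ePN).
\end{align}
Subtracting $h(Z)=\log(\pi eN)$ gives
\begin{align}
  I(S;Y) \le \log\frac{P}{N} + \frac{1}{2}\log\frac{6\pi ePN}{p^2}.
  \label{eq:ring-upper}
\end{align}
The pre-log 1 therefore requires $\liminf \log(PN)/\log(P/N)\ge0$, which is equivalent to \eqref{eq:regime}.
\end{pf}

For fixed $P$ and $N\to0$, the bound \eqref{eq:ring-upper} limits interference focusing to the pre-log $1/2$. Some restriction on the limit, such as the one in Definition~\ref{def:prelog}, is therefore necessary.

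\end{document}
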